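# ON THE LIPSCHITZ AND GROWTH HYPOTHESES IN THE CONTROL OF WAVE EQUATIONS WITH MONOTONE DAMPING

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the wave equation damped by a maximal monotone graph $\beta$, with $0\in\beta(0)$ and $D(\beta)\ne\{0\}$, and control problems with separated convex costs and time-dependent data. The solution map is directionally differentiable at all states with bounded velocity and damping force if and only if $\beta$ is locally Lipschitz and has one-sided derivatives. The adjoint equation has a measure multiplier at all such optimal states if and only if $\beta$ is locally Lipschitz. For sources in $L^2(0,T;H^1_0)$, Tiba's growth hypothesis can be relaxed to $\beta'\le C(1+r^2+\beta^2)$. In dimension at least three, the exponent of $\beta$ cannot be raised.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary $\Gamma$, and let $Q=]0,T[\times\Omega$. Denote by $y=Sf$ the solution of

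$$y_{tt}-\Delta y+\beta(y_t)\ni f\ \text{ in }Q,\qquad y|_\Gamma=0,\qquad y(0)=y_t(0)=0. \tag{1.1}$$

Throughout, $\beta$ is a maximal monotone graph with $0\in\beta(0)$ and $D(\beta)\neq\{0\}$. The control problems have the form

$$\min\ G(y)+K(u),\qquad y=S(f_0+Bu). \tag{1.2}$$

Here $f_0\in L^2(Q)$, and $B$ is linear and continuous from a Hilbert space $U$ into $H^1_0(\Omega)$. The function $G$ is convex and continuous on $L^2(Q)$, and $K$ is proper, convex and lower semicontinuous on $L^2(0,T;U)$.

The optimality system of Tiba [12, Theorem 4.1], written in the original direction of time, asks for $m\in L^\infty(0,T;H^1_0)\cap W^{1,\infty}(0,T;L^2)$ and a multiplier $h$ such that

$$m_{tt}-\Delta m+h=\int_t^Tq,\qquad q\in\partial G(y^*),\qquad B^*m_t\in\partial K(u^*). \tag{1.3}$$

For autonomous integral costs and $f_0=0$, Tiba obtains it with $h\in L^1(Q)$ and $m(T)=m_t(T)=0$. He assumes that $\beta$ is locally Lipschitz and that

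$$|r|\,\beta'(r)\le C(1+r^2+|\beta(r)|)\quad\text{a.e.} \tag{1.4}$$

His method, developed further in [13], regularizes $\beta$ so that the solution map becomes Gâteaux differentiable.

We examine how far these hypotheses can be weakened. Call a state *regular* if it is a strong solution with bounded velocity and damping force. Call $\beta$ *locally Lipschitz* if it is single valued, so that $D(\beta)$ is open, and Lipschitz on compact subsets of $D(\beta)$.

- If $\beta$ is locally Lipschitz, (1.3) holds with $h\in L^2(Q)$ at every regular optimal state. For **every** other graph there is a problem with a regular optimal state for which $h$ cannot even be a Radon measure (Theorems 2.2 and 4.3).
- $S$ is directionally differentiable at all regular states if and only if $\beta$ is locally Lipschitz and has one-sided derivatives (Theorem 4.4). In particular, it is not enough that $\beta$ be differentiable everywhere.
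- For $f_0\in L^2(0,T;H^1_0)$, condition (1.4) can be replaced by $\beta'\le C(1+r^2+|\beta|^\kappa)$ with $\kappa=2$. When $N\ge3$, no $\kappa>2$ is admissible (Theorems 2.2 and 5.1).

Unlike the problems in [12], our counterexamples have a fixed source and a cost that depends explicitly on time. For a general non-Lipschitz graph the source is only bounded. For $\beta(r)=|r|^\alpha\operatorname{sgn}r$ with $1/3<\alpha<1$, and in Section 5, it lies in the class $L^2(0,T;H^1_0)$ used in [12].

Elliptic and parabolic problems behave differently. There, testing with the sign of the adjoint state gives a measure multiplier for arbitrary graphs (Barbu [3]). Obstacle problems are directionally differentiable (Mignot [11], Christof [7], Blomeyer–Christof [4]). Certain elliptic equations with non-Lipschitz power terms even have differentiable solution maps (Christof [8]). The closest characterization we know is that of Brokate–Christof [6], for polyhedral sweeping processes.

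Section 2 contains a comparison estimate and the positive results. Section 3 describes a pattern in the state that reverses the velocity of small perturbations. Section 4 applies it to non-Lipschitz graphs, and Section 5 to the growth condition.

We write $\Box=\partial_t^2-\Delta$, and $\nabla$ is the gradient in $x$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $B^*$ refers to this inner product. The inner product of $L^2(Q)$ is $\langle\cdot,\cdot\rangle$. The energy norm is given by $|z|_t^2=\|z_t(t)\|^2+\|\nabla z(t)\|^2$.

## 2. PRELIMINARIES

A function $y\in H^2(Q)$ with the initial and boundary values in (1.1) is a *strong solution* if the *damping force* $b=f-\Box y$ belongs to $\beta(y_t)$ a.e. We use the following classical facts ([2], [5], [12, Section 2]).

For $f\in L^2(0,T;H^1_0)$ there is a strong solution, and $y_t\in L^\infty(0,T;H^1_0)$. The force $b$ stays bounded in $L^2(Q)$ when $f$ stays bounded in $L^2(0,T;H^1_0)$. Any two strong solutions satisfy

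$$|y-\tilde y|_t\le\int_0^t\|f-\tilde f\|. \tag{2.1}$$

This extends $S$ to $L^1(0,T;L^2)$ by continuity.

Fix a strong solution $y=Sf$, with velocity $v=y_t$ and force $b$. At each point of $Q$ put

$$F(r,c)=\sup\{(r-r')(c'-c):\ b+c'\in\beta(v+r')\}\in[0,\infty].$$

This is the gap associated with Fitzpatrick's function [10]. Every pair in the supremum satisfies $r'c'\ge0$. Hence $(r-r')c'$ is positive only if $r'$ lies between $0$ and $r$, and monotonicity gives

$$F(r,0)\le rc\qquad\text{whenever } b+c\in\beta(v+r). \tag{2.2}$$

A point $(v,b)$ of the graph is called *$M$-steep* if there is $\varepsilon>0$ such that $M|r'|\le|c'|$ whenever $b+c'\in\beta(v+r')$ and $|c'|\le\varepsilon$. Since $r'(c-c')$ is positive only if $c'$ lies between $0$ and $c$, at such a point

$$F(0,c)\le c^2/M\qquad\text{for }|c|\le\varepsilon. \tag{2.3}$$

**LEMMA 2.1.** *Let $z=S(f+g)-y$ and $\nu\in L^2(Q)$. Let the function $V$ and the vector field $\Sigma$ be Lipschitz, except for jumps at finitely many instants, with $V|_\Gamma=0$. Put*

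$$E^2=\|z_t-V\|^2+\|\nabla z-\Sigma\|^2,\qquad R=\|V_t-\operatorname{div}\Sigma+\nu-g\|+\|\Sigma_t-\nabla V\|.$$

*Let $j(t)$ be the sum of the $L^2$ norms of the jumps of $(V,\Sigma)$ between $t_1$ and $t\ge t_1$. Then*

$$E(t)\le E(t_1)+\int_{t_1}^tR+j(t)+\Big(2\int_{t_1}^t\!\!\int_\Omega F(V,\nu)\Big)^{1/2}. \tag{2.4}$$

**PROOF.** Suppose first that $y+z$ is a strong solution, with force $b+c$. Between jumps, integration by parts gives

$$\tfrac12(E^2)'\le RE+\int_\Omega(V-z_t)(c-\nu)\le RE+\int_\Omega F(V,\nu). \tag{2.5}$$

Let $X(t)$ be the sum of the first three terms on the right of (2.4). Where $E>X$, we get $\frac12((E-X)^2)'\le\int_\Omega F(V,\nu)$. At a jump, $E-X$ does not increase. This proves (2.4).

In general, approximate $f+g$ in $L^1(0,T;L^2)$ by elements of $L^2(0,T;H^1_0)$ and use (2.1). The term containing $F$ does not change. ∎

**THEOREM 2.2.** *Let $\beta$ be locally Lipschitz and let $[y^*,u^*]$ be optimal for (1.2). Assume one of the following:*

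*(A) $y^*$ is regular.*

*(B) $D(\beta)=\mathbb R$, $\beta'\le C(1+r^2+\beta^2)$ a.e., and $f_0\in L^2(0,T;H^1_0)$.*

*Then (1.3) has a solution with $h\in L^1(Q)$ and $m(T)=m_t(T)=0$, the last condition in the weak sense. In case (A), $h\in L^2(Q)$.*

**PROOF.** We use exact penalization, in the spirit of Clarke [9]. Let $V,\Sigma\in C^1(\overline Q)$ vanish at $t=0$, with $V|_\Gamma=0$, and let $\tilde u\in L^2(0,T;U)$. Apply Lemma 2.1 at $y^*$, with $g=\lambda B\tilde u$, $\nu=0$ and the pair $(\lambda V,\lambda\Sigma)$. We claim that

$$\limsup_{\lambda\downarrow0}\ \sup_t\|\lambda^{-1}z_t-V\|\le\Pi, \tag{2.6}$$

where

$$\Pi=\int_0^T\big(\|V_t-\operatorname{div}\Sigma-B\tilde u\|+\|\Sigma_t-\nabla V\|\big)\,dt+\Big(2\int_Q\Lambda V^2\Big)^{1/2}$$

and the positive weight $\Lambda\in L^1(Q)$ is independent of $V,\Sigma,\tilde u$.

In case (A), $v$ takes its values in a compact subset of $D(\beta)$. Then (2.2) gives the claim with constant $\Lambda$.

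In case (B), put $H(r)=(1+r^2+\beta(r)^2)^{1/2}$. Then $H(v)\in L^2(Q)$, and $1/H$ is globally Lipschitz. So there is $c_0>0$ such that

$$|\beta(v+r)-\beta(v)|\le4CH(v)^2|r|\qquad\text{for }|r|\le c_0/H(v).$$

Take $\Lambda=4CH(v)^2$. Then $F(\lambda V,0)\le\lambda^2\Lambda V^2$ outside the set $Q_\lambda=\{\lambda|V|H(v)>c_0\}$, whose measure is $o(\lambda^2)$.

The solution $y^*+z$ is strong, and its force $b+c$ is bounded in $L^2(Q)$. On $Q_\lambda$ we therefore use in (2.5) the bound $(\lambda V-z_t)c\le\lambda|Vc|$ instead of $F$. Its integral over $Q_\lambda$ is $o(\lambda^2)$ by the Cauchy–Schwarz inequality. This proves (2.6).

Put $Z=\int_0^tV$ and compare the costs of $u^*+\lambda\tilde u$ and $u^*$. By convexity, the local Lipschitz continuity of $G$ and (2.6),

$$G(y^*+Z)+K(u^*+\tilde u)+C_1\Pi\ \ge\ G(y^*)+K(u^*),$$

with $C_1$ independent of $(V,\Sigma,\tilde u)$. The left side is convex and minimal at the origin, and all its terms except $K$ are continuous. The subdifferential sum rule gives $q\in\partial G(y^*)$, $k\in\partial K(u^*)$, functions $p,\pi\in L^\infty(0,T;L^2)$, and $h$ with $h^2/\Lambda\in L^1(Q)$, such that

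$$\langle q,Z\rangle+\int_0^T(k,\tilde u)_U=\langle p,V_t-\operatorname{div}\Sigma-B\tilde u\rangle+\langle\pi,\Sigma_t-\nabla V\rangle+\int_QhV.$$

In particular, $h$ has the stated integrability.

Set $m=\int_t^Tp$. Varying $\tilde u$ gives $k=B^*m_t$. Taking $\Sigma=\int_0^t\Psi$ gives $\langle m,\operatorname{div}\Psi\rangle=\langle\pi,\Psi\rangle$ for all $\Psi$ smooth up to the boundary. Hence $m\in L^\infty(0,T;H^1_0)$ and $\nabla m=-\pi$. Varying $V$ now gives the equation in (1.3), together with $m_t(T)=0$. ∎

**REMARK.** Condition (1.4) forces polynomial growth, whereas (B) admits iterated exponentials. If $N=1$, $D(\beta)=\mathbb R$ and $f_0\in L^2(0,T;H^1_0)$, then (A) holds automatically and no growth condition is needed.

**LEMMA 2.3.** *Let $\beta$ be locally Lipschitz, let $y=Sf$ be regular, and put $\beta_\lambda(r)=(\beta(v+\lambda r)-\beta(v))/\lambda$. Let $z$ solve $\Box z+c=g$ with zero data, where $c,g\in L^2(Q)$. If $\beta_\lambda(z_t)\to c$ a.e. along a sequence $\lambda\downarrow0$, then along this sequence $(S(f+\lambda g)-y)/\lambda\to z$ in energy, uniformly in $t$.*

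**PROOF.** By expansion in eigenfunctions, choose $\zeta\in C^2(\overline Q)$ with zero data and with $\Box\zeta$ close to $\Box z$ in $L^2(Q)$. Then $\zeta$ is close to $z$ in energy. For small $\lambda$,

$$y+\lambda\zeta=S\big(f+\lambda(\Box\zeta+\beta_\lambda(\zeta_t))\big).$$

Let $\Lambda$ be a Lipschitz constant of $\beta$ near the range of $v$. The functions $\beta_\lambda(\zeta_t)$ are uniformly bounded, and $\limsup|\beta_\lambda(\zeta_t)-c|\le\Lambda|\zeta_t-z_t|$ a.e. The result follows from Fatou's lemma and (2.1). ∎

Measure multipliers will be excluded through the following observation. Suppose that (1.3) holds with a Radon measure $h$ on $Q$, and fix $]t',t''[\times\Omega_0\Subset Q$. Testing the equation with $\varphi\in C_c^\infty(\Omega_0)$ bounds the essential variation:

$$\operatorname{Var}_{]t',t''[}(m_t,\varphi)\le C\|\varphi\|_{C^1}, \tag{2.7}$$

with $C$ independent of $\varphi$. No terminal condition is involved.

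## 3. A REVERSING DEVICE

A string with fixed ends that starts from equilibrium with uniform velocity has the opposite velocity half a period later. We use steep points of $\beta$ to cut a perturbation into many short strings. The effect recalls the instantaneous time mirrors of [1], where the wave speed is changed instead.

Fix $0<\delta<1/4$. Let $a$ be a smooth odd function with $a(\xi+1)=-a(\xi)$, nondecreasing on $[0,\frac12]$, equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\frac12]$. Let $a_1$ be smooth and nondecreasing on $[1,1+\delta]$, equal to $-1$ near $1$ and to $1$ near $1+\delta$. For $0\le s\le1$ define

$$w=\tfrac12\big(a(\xi+s)+a(\xi-s)\big),\quad\sigma=\tfrac12\big(a(\xi+s)-a(\xi-s)\big)\qquad(0\le\xi\le1),$$

$$w=0,\quad\sigma=a(s)a_1(\xi)\qquad(1\le\xi\le1+\delta),$$

and extend with period $1+\delta$ in $\xi$. Both functions are Lipschitz and bounded by $1$.

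The rectangle $]0,1[\times]1,1+\delta[$ and its periodic translates are the *walls*. Outside the walls, $w_s=\sigma_\xi$ and $\sigma_s=w_\xi$. Inside them,

$$\nu_0:=\sigma_\xi-w_s=a(s)a_1'(\xi),\qquad\sigma_s-w_\xi=a'(s)a_1(\xi). \tag{3.1}$$

The support of $\nu_0$ is the *core*. We denote by $\Phi$ a smooth periodic cutoff with values in $[0,1]$, equal to $1$ on the core and supported in the walls.

At $s=0$ and $s=1$ we have $\sigma=0$, and $w(1,\cdot)=-w(0,\cdot)$. Also $0\le w(0,\cdot)\le1$, and the set $\{w(0,\cdot)\ne1\}$ has density less than $5\delta$.

Fix $\varphi\in C_c^\infty(\Omega)$ with $\varphi\ge0$ and $\|\varphi\|=1$. On a time interval $I=[t',t'+d]$ we use the variables $s=(t-t')/d$ and $\xi=x_1/d$. A strong solution *carries a $\delta$-mirror on $I$* if the following hold.

- **(M1)** The integral of $\varphi^2$ over $\{w(0,x_1/d)\neq1\}$ is at most $5\delta$. This is true for all small $d$.
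- **(M2)** On the core, for $x\in\operatorname{supp}\varphi$, the pair $(v,b)$ equals a fixed $M$-steep point, where $Md\ge2\|\nu_0\|_\infty^2/\delta$.

The *threshold* of the mirror is $\varepsilon d/(\|\nu_0\|_\infty\|\varphi\|_\infty)$, with $\varepsilon$ as in (2.3).

Suppose that $y=Sf$ carries $\delta_k$-mirrors on finitely many disjoint intervals $I_k$ inside a window $]t_1,t_2[$. Let $z=S(f+g)-y$, where in the window $g=u(t)\varphi$, and the *input* $u$ is bounded and vanishes on the mirrors.

Define the amplitude $A$ by $A(t_1)=0$ and $A'=u$, with a change of sign at the right end of each mirror. Put $V=Aw\varphi$ on the mirrors and $V=A\varphi$ elsewhere.

The *observation* is $q=-\vartheta'(t)\varphi$. Here $\vartheta\in C_c^\infty(]t_1,t_2[)$ is nonnegative, has integral $1$, and is supported after the mirrors and after the support of $u$.

The hypotheses of this section, for some $\lambda\ge0$, are:

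**(a)** $2(t_2-t_1)\|\nabla\varphi\|+10\sum_k\sqrt{\delta_k}\le1/8$.

**(b)** $|A|\le\lambda$, and on each mirror $|A|$ does not exceed the threshold.

**(c)** The integral of $F(V,0)$ over $]t_1,t_2[\times\Omega$, outside the walls, is at most $\lambda^2/128$.

**LEMMA 3.1.** *Under (a)–(c),* $\ |\langle q,z\rangle-A(t_2)|\le\lambda/4+|z|_{t_1}$.

**PROOF.** Apply Lemma 2.1 with $\Sigma=A\sigma\varphi\,\mathbf e_1$ and $\nu=Ad^{-1}\nu_0\varphi$ on the mirrors, and with $\Sigma=0$, $\nu=0$ elsewhere. The terms containing $\nabla\varphi$ contribute at most $2\lambda(t_2-t_1)\|\nabla\varphi\|$. A $\delta$-mirror makes three further contributions.

- The two jumps at its ends total at most $2\lambda\sqrt{5\delta}$, by (M1).
- The second expression in (3.1) adds at most $2\lambda\sqrt{5\delta}$ to $\int R$, since $\int_0^1|a'|=2$.
- On its walls $V=0$. By (2.3) and (M2), the integral of $2F(0,\nu)$ over them is at most $\lambda^2\delta$.

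Since $4\sqrt5+1<10$, hypotheses (a) and (c) give $E\le|z|_{t_1}+\lambda/4$ in the window. Finally, $\langle q,z\rangle=\int\vartheta\,(z_t,\varphi)\,dt$, and $V=A(t_2)\varphi$ on the support of $\vartheta$. ∎

Now number the mirrors backward in time. Let $J_k$ be an open interval of the window that precedes $I_k$ and follows all earlier mirrors. Let $\eta$ be bounded, positive on the $J_k$ and zero elsewhere. Put

$$K_\eta(u)=\begin{cases}\frac12\int_0^T|u|&\text{if }|u|\le\eta\text{ a.e.},\\+\infty&\text{otherwise,}\end{cases}\qquad u^*=(-1)^{k+1}\eta\ \text{ on }J_k, \tag{3.2}$$

with $u^*=0$ elsewhere.

**LEMMA 3.2.** *Let $|u|\le\eta$ and $\lambda=\int|u-u^*|$. If (a)–(c) hold for the input $u-u^*$, then*

$$\langle q,z\rangle+K_\eta(u)-K_\eta(u^*)\ge\lambda/4-|z|_{t_1}. \tag{3.3}$$

*Moreover, every $P\in\partial K_\eta(u^*)$ satisfies $(-1)^{k+1}P\ge1/2$ a.e. on $J_k$.*

**PROOF.** On $J_k$ the input has sign $(-1)^k$, and it subsequently meets $k$ mirrors. Hence $A(t_2)=\lambda$. Since $K_\eta(u)-K_\eta(u^*)\ge-\lambda/2$, Lemma 3.1 gives (3.3). For the last assertion, replace $u^*$ by $0$ on an arbitrary measurable subset of $J_k$. ∎

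## 4. GRAPHS THAT ARE NOT LOCALLY LIPSCHITZ

Until Theorem 4.4, assume that $\beta$ is not locally Lipschitz. We build a state with infinitely many mirrors, which become active one after another as the size of the perturbation decreases.

**LEMMA 4.1.** *There is a bounded sequence of $M$-steep points, with $M\to\infty$, whose first coordinates converge to some $r_0\in D(\beta)$.*

**PROOF.** If $\beta(r_0)$ is a nondegenerate interval and $b$ is interior to it, then $(r_0,b)$ is $M$-steep for every $M$.

Otherwise $\beta$ is a continuous function that fails to be Lipschitz on some compact interval $I$. The nondecreasing Lipschitz function $R=(1+\beta)^{-1}$ then has $\operatorname{ess\,inf}R'=0$ on $(1+\beta)I$. If $R'(s)<1/(M+1)$, the inequality defining $M$-steepness holds at graph points near $(R(s),s-R(s))$. By monotonicity, $|c'|$ is bounded away from zero at all other graph points. Compactness of $I$ finishes the proof. ∎

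Replacing $y$ by $-y$ and $\beta$ by $-\beta(-\,\cdot)$ if necessary, we may choose $\rho>0$ with $r_0+2\rho<\sup D(\beta)$. Let $\mathcal I\subset D(\beta)$ be a compact interval containing $0$, $r_0+2\rho$ and the first coordinates of the steep points. The minimal section of $\beta$ is bounded on $\mathcal I$. The function

$$\gamma(r)=\max\beta(r_0+r^+),\qquad r\le2\rho,$$

is nondecreasing and continuous at $0$.

The next lemma provides a way of approaching $r_0$ that hardly damps small perturbations.

**LEMMA 4.2.** *For every $\varepsilon>0$ and all small $\tau$, there is a strictly increasing $\psi\in C^1[0,\tau]$ with $\psi(0)=\psi'(0)=0$, $\psi(s)\le s$ and*

$$\int_0^\tau\big[\gamma(\psi+\mu)-\gamma(\psi-\mu)\big]\,ds\le\varepsilon\mu\qquad(0<\mu\le\rho). \tag{4.1}$$

**PROOF.** For $\ell\le\rho$,

$$\frac1\mu\int_0^\ell\big[\gamma(r+\mu)-\gamma(r-\mu)\big]\,dr\le\min(\ell/\mu,2)\,\big(\gamma(\ell+\mu)-\gamma(0)\big).$$

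Separating $\mu\le\sqrt\ell$ from $\mu>\sqrt\ell$ shows that the right side tends to $0$ with $\ell$, uniformly in $\mu$. Choose a summable sequence $\ell_j$, $j\ge1$, for which it is at most $\varepsilon2^{-j}$.

Let $\omega=\sum\omega_j$, where $\omega_j$ is continuous on $[0,\infty[$ and $1_{[0,\ell_j/2]}\le\omega_j\le1_{[0,\ell_j]}$. Then $\omega$ is integrable, $\omega\ge1$ on $]0,\ell_1/2]$, and $\omega(0+)=\infty$. The inverse $\psi$ of $r\mapsto\int_0^r\omega$ has the required properties for $\tau\le\ell_1/2$. ∎

**The state.** Fix $\varphi$ as in Section 3. Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}\varphi$. Apply Lemma 4.2 with $2\varepsilon|\Omega|\,\|\varphi\|_\infty^2=1/256$. Choose $\tau<\min(\rho,T/2)$ and positive numbers $\delta_k$ such that

$$4\tau\|\nabla\varphi\|\le1/16,\qquad10\sum_{k\ge1}\sqrt{\delta_k}\le1/16.$$

Put $t_0=T/2$. Then (a) holds in the window $|t-t_0|<\tau$ and in any smaller one. Fix an observation $q$ supported in $t_0+\tau/2<t<t_0+\tau$.

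Let $\bar v\in C^1([0,T];\mathcal I)$ vanish at $0$ and equal $r_0+\psi(|t-t_0|)$ in the window. Let $\Phi_k$ be the cutoff of a $\delta_k$-mirror on $I_k=[t_0+d_k,t_0+2d_k]$. Define

$$v=\chi\Big(\bar v+\sum_k\Phi_k\,(r_k-\bar v)\Big),\qquad y=\int_0^tv. \tag{4.2}$$

The $k$-th term of the resulting series for $y$ has $C^2$ norm at most

$$C_k\Big(\max_{[0,2d_k]}\psi'+|r_k-r_0|/d_k\Big), \tag{4.3}$$

where $C_k$ does not depend on $d_k$ or $r_k$. Starting from $d_0=\tau$ and $\lambda_0=1$, make the following choices for $k=1,2,\dots$

1. Take $d_k\le\min(d_{k-1}/4,\lambda_{k-1}^2)$ so small that (M1) holds and the first term of (4.3) is at most $2^{-k}$.
2. Take a steep point $(r_k,b_k)$ from Lemma 4.1 such that $M$ is as large as (M2) requires, $r_k\le r_0+\rho$, and the second term of (4.3) is at most $2^{-k}$.
3. Take $0<\lambda_k\le\lambda_{k-1}/2$ below the threshold of this mirror, with $\lambda_k\|\varphi\|_\infty\le\psi(d_k)$.

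Then $y\in C^2(\overline Q)$, and $v$ has values in $\mathcal I$. In the window and over $\operatorname{supp}\varphi$, let $b=b_k$ on the $k$-th core and $b=\gamma(\psi)$ outside the walls. Everywhere else, let $b$ be the minimal section of $\beta(v)$. With $f=\Box y+b$, the state $y=Sf$ is regular and carries all the mirrors.

Outside the walls, wherever $\psi+V\ge0$ and $|V|\le\mu=\lambda\|\varphi\|_\infty\le\rho$, inequality (2.2) gives

$$F(V,0)\le\mu\big[\gamma(\psi+\mu)-\gamma(\psi-\mu)\big]. \tag{4.4}$$

By (4.1), the integral of the right side over the window is at most $\lambda^2/256$.

**Difference quotients.** Let $u_0\in C_c^\infty(]t_0-\tau,t_0[)$ be nonnegative with integral $1$, and put $g=u_0\varphi$. Apply Section 3 to the input $\lambda_ku_0$, with $\lambda=\lambda_k$, using only the mirrors $I_1,\dots,I_k$. Hypothesis (b) holds.

The unused mirrors lie in $[t_0,t_0+2d_{k+1}]$. There $V=\lambda_k\varphi$ and $v+V\in\mathcal I$, so $F(V,0)\le C\lambda_k$. This interval contributes $O(\lambda_k^3)$ to the integral in (c).

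At all other times (4.4) applies. Indeed, $V\ge0$ before $I_k$, and $|V|\le\psi(d_k)\le\psi$ from the beginning of $I_k$ on. So (c) holds for large $k$, and Lemma 3.1 gives

$$\Big|\Big\langle q,\frac{S(f+\lambda_kg)-Sf}{\lambda_k}\Big\rangle-(-1)^k\Big|\le\frac14. \tag{4.5}$$

**The control problem.** Put $J_k=]t_0+2d_{k+1},t_0+d_k[$. Choose a smooth $\eta\ge0$, positive exactly on $\bigcup J_k$, with $2\int_0^{t_0+d_k}\eta\le\lambda_{k+1}$ for all $k$. Define $u^*$ by (3.2), and put $f_0=f-u^*\varphi$. Consider

$$\min\ \langle q,S(f_0+u\varphi)\rangle+\frac12\int_0^T|u|\,dt,\qquad|u(t)|\le\eta(t). \tag{4.6}$$

Let $u$ be admissible, and suppose first that $u=u^*$ before some $J_n$. Start the window at the left end of $J_n$, where $z=0$. On $J_k\cup I_k$ we have $|A|\le\lambda_{k+1}$, and after $I_1$ we have $|A|\le\lambda_2$. Hence (b) holds. Also $\psi+V\ge0$, so (4.4) gives (c).

By Lemma 3.2, the cost of $u$ exceeds that of $u^*$ by at least $\frac14\int|u-u^*|$. The cost is continuous in $L^1(0,T)$ by (2.1), so this inequality extends to all admissible $u$. Thus $u^*$ is the unique optimal control.

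The last relation in (1.3) now gives, as in Lemma 3.2,

$$(-1)^{k+1}(m_t(t),\varphi)\ge1/2\qquad\text{a.e. on }J_k,\text{ for every }k.$$

This is incompatible with (2.7). We have proved the following result.

**THEOREM 4.3.** *Suppose that $\beta$ is not locally Lipschitz. There is $f\in L^\infty(Q)$, continuous if $\beta$ is single valued, such that $y=Sf$ is regular, belongs to $C^2(\overline Q)$, and has these properties.*

*(i) For some $g,q\in C_c^\infty(Q)$, the function $\lambda\mapsto\langle q,S(f+\lambda g)\rangle$ has no right derivative at $0$.*

*(ii) The state $y$ is the unique optimal state of a problem (4.6) with scalar control. For every solution of (1.3), the function $(m_t,\varphi)$ has no essential right limit at $T/2$. In particular, (1.3) has no solution in which $h$ is a Radon measure on $Q$.*

**THEOREM 4.4.** *For any maximal monotone $\beta$ with $0\in\beta(0)$ and $D(\beta)\neq\{0\}$, the following are equivalent.*

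*(1) $\beta$ is locally Lipschitz and has one-sided derivatives at every point of $D(\beta)$.*

*(2) Whenever $Sf$ is regular and $g\in L^2(Q)$, the quotients $(S(f+\lambda g)-Sf)/\lambda$ converge in energy, uniformly in $t$, as $\lambda\downarrow0$.*

*(3) Whenever $Sf$ is regular and of class $C^2$, and $g\in C_c^\infty(Q)$, they converge as distributions.*

*In this case the limits are always linear in $g$ if and only if $\beta$ is differentiable.*

**PROOF.** Under (1), the directional derivative $\beta'(v;\cdot)$ is Lipschitz, uniformly on $Q$. So $\Box z+\beta'(v;z_t)=g$ has a unique solution with zero data, and Lemma 2.3 gives (2) with limit $z$. This limit is linear in $g$ if $\beta$ is differentiable. Clearly (2) implies (3).

Assume (3). By (2.1) it extends to all $g\in L^2(Q)$, and by Theorem 4.3 the graph is locally Lipschitz. Given $r\in D(\beta)$, take a smooth regular state with $v=r$ on a cylinder $[T/2,T]\times\Omega_0$.

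By the Arzelà–Ascoli theorem, the functions $s\mapsto(\beta(r+\lambda s)-\beta(r))/\lambda$ have locally uniform subsequential limits as $\lambda\downarrow0$. Let $\gamma_1,\gamma_2$ be two such limits. They are globally Lipschitz and vanish at $0$.

Fix $s\in\mathbb R$. Choose $\zeta\in C_c^\infty(Q)$ with $\zeta_t=s$ on an open set, such that the forward domain of influence of its support lies in the cylinder. Put $g=\Box\zeta+\gamma_1(\zeta_t)$, and let $z$ solve $\Box z+\gamma_2(z_t)=g$ with zero data. By finite speed of propagation, $z$ vanishes outside the cylinder.

Lemma 2.3 shows that the quotients tend to $\zeta$ along one sequence and to $z$ along the other. Hence $z=\zeta$, and so $\gamma_1(s)=\gamma_2(s)$. This proves (1).

If the limit is linear in $g$, the derivative in the direction $-g$ is $-\zeta$. This forces $\beta'(r;-s)=-\beta'(r;s)$. ∎

**EXAMPLE 1.** Let $\phi$ be smooth and nondecreasing, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$. The function

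$$\beta(r)=r+\sum_{k\ge1}4^{-k}\phi\big(8^k(r-2^{-k})\big)$$

is strongly monotone and differentiable everywhere. Its derivative is unbounded near $0$, so both conclusions of Theorem 4.3 apply.

**EXAMPLE 2.** Let $\beta(r)=|r|^\alpha\operatorname{sgn}r$ with $0<\alpha<1$. It satisfies (1.4), and Theorem 4.3 applies. For $\alpha>1/3$ we can also arrange that $f,f_0\in L^2(0,T;H^1_0)$.

Take $r_k=r_0=0$, $\bar v\ge0$ and $\psi(s)=s^p$, where $3/2<p<1/(1-\alpha)$. Since $\gamma(r+\mu)-\gamma(r-\mu)\le2\mu r^{\alpha-1}$, estimate (4.1) holds for small $\tau$.

Take $\Phi_k=\phi_1(s)\phi_2(\xi)$ with $0\le\phi_2\le1$ and $\phi_1\le1$. Allow $\phi_1$ to be negative away from the core, so that $\int_0^1\phi_1(s)(1+s)^p\,ds=0$. This changes $v$ only inside the walls, where $0\le v\le\rho$ still holds for small $d_k$. The $k$-th term of the series for $y$ now vanishes outside $I_k$.

Let $\chi$ and $1-\phi_2$ be cubes of smooth nonnegative functions. Since $1-\Phi_k\ge1-\phi_2$ and $3\alpha>1$, both $\nabla\chi^\alpha$ and $\partial_\xi(1-\Phi_k)^\alpha$ are bounded. Hence

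$$\int_{I_k}\|\nabla f\|^2\,dt\le C_k\big(d_k^{2p-3}+d_k^{2p\alpha-1}+d_k\big).$$

All three exponents are positive, so the $d_k$ can be chosen to make these numbers summable. Outside the mirrors, $\nabla f$ is bounded.

## 5. THE GROWTH CONDITION

Let $N\ge3$, $\kappa>2$ and $\mu=1/(\kappa-1)<1$. We look for a damping of the form

$$\beta=\sum_{k\ge1}\beta_k,\qquad\beta_k(r)=\big(\max(k-r,e_k)^{-\mu}-1\big)^+,\qquad0<e_k<1. \tag{5.1}$$

It vanishes for $r\le0$ and is constant on each $[k-e_k,k]$. On $]k-1,k-e_k[$ its slope is $\mu(k-r)^{-1-\mu}=\mu(1+\beta_k)^\kappa$. Thus $\beta$ is locally Lipschitz and $\beta'\le(1+|\beta|)^\kappa$.

Because $\mu<1$, we can fix an integer $j\ge1$ and a number $\theta$ with

$$\mu_1:=2\mu+2/j<1+\mu,\qquad\frac12<\theta<\frac1{1+\mu}.$$

Fix a ball $\Omega_0\Subset\Omega$ and disjoint open intervals $T_k\subset]T/4,T/2[$, in increasing order. At stage $k$ we choose $e_k$ and a function $y_k\in H^2(Q)$, compactly supported in $T_k\times\Omega_0$, with velocity $v<k$.

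For $r<k$ we have $\beta'(r)\le L(r):=L_0+(k-r)^{-1-\mu}$, where $L_0$ depends only on the earlier stages. We shall ensure that

$$\|\nabla\Box y_k\|_{L^2(Q)}+\|L(v)\nabla v\|_{L^2(Q)}<2^{-k}. \tag{5.2}$$

Place the origin in $T_k\times\Omega_0$. The function $y_k$ will be a sum $y^0+y^1+y^2$.

**A plateau.** Let $0<\omega<1/4$. Consider the functions $y^0\in C_c^\infty(T_k\times\Omega_0)$ with $y^0_t\le k-\omega$ everywhere and equality near the origin. They form a nonempty convex set, which is invariant under $y^0\mapsto\ell y^0(\cdot/\ell)$ for $\ell\le1$.

Since $N\ge3$, these rescalings are bounded in $H^3(Q)$ and tend weakly to $0$ as $\ell\to0$. By Mazur's lemma, the set contains elements of arbitrarily small $H^3$ norm.

**A rapid rise.** Let $\chi_0$ be smooth on $\mathbb R^{1+N}$ with values in $[0,1]$, equal to $0$ on the ball of radius $1/2$ and to $1$ outside the unit ball. For small $\rho_0>0$ put

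$$s_0=\rho_0^{\mu_1},\qquad\rho(s)=\min\big\{1,\ \rho_0+((|s|-s_0)^+)^\theta\big\},\qquad P=(1-\chi_0^j)(1-\rho(s)).$$

The integrals $\int\rho'^2$ and $\int_{-1}^1\rho^{-\mu_1}$ are bounded independently of $\rho_0$. Moreover,

$$1-P\ge\max(\chi_0^j,\rho),\qquad|\nabla P|\le C(1-P)^{1-1/j}. \tag{5.3}$$

Define

$$y^1(t,x)=\omega\ell\int_{t/\ell-2}^{t/\ell}P(s,x/\ell)\,ds,$$

with $\ell\le1$ so small that $y^0_t=k-\omega$ on $\{|t|\le3\ell,\ |x|\le\ell\}$. By scaling,

$$\|\nabla\Box y^1\|_{L^2(Q)}\le C\omega\ell^{(N-3)/2}\le C\omega.$$

Let $v=y^0_t+y^1_t$. On $\{|t|,|x|\le\ell\}$ we have $k-v=\omega(1-P)$, so (5.3) gives

$$L(v)^2|\nabla v|^2\le C(\omega,k)\,\ell^{-2}\rho(t/\ell)^{-\mu_1}.$$

Elsewhere $v\le k-\omega$. It follows that

$$\|L(v)\nabla v\|_{L^2(Q)}\le C(\omega,k)\big(\|y^0\|_{H^3}+\ell^{(N-1)/2}\big).$$

Choose $\omega$, then $y^0$, then $\ell$, so that $y^0+y^1$ satisfies (5.2) for all small $\rho_0$. On $\{|t|,|x|\le\ell/4\}$ its velocity is $k-\omega\rho(t/\ell)$.

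**The mirrors.** Take $\varphi_k$ as in Section 3, and a cutoff $\chi$ equal to $1$ on its support, both supported in $|x|<\ell/4$. Since $\theta(1+\mu)<1$, we can choose $\tau\le\ell/4$ with

$$4\tau\|\nabla\varphi_k\|\le\frac1{16},\qquad2\int_0^\tau\Big(\frac\omega2\,(t/\ell)^\theta\Big)^{-1-\mu}dt\le\frac1{128}. \tag{5.4}$$

Use the window $]-\tau,\tau[$, with an observation $q_k$ supported in $t>\tau/2$. Starting from $\varepsilon_0=1$, choose in turn a weight $\varepsilon_k>0$, an integer $n_k$ and $\delta>0$ with

$$\varepsilon_k\le\frac{\varepsilon_{k-1}}{10},\qquad\varepsilon_k\|q_k\|_{L^2(Q)}\le2^{-k},\qquad(n_k-1)\varepsilon_k\ge k\|\varphi_k\|_{C^1},\qquad10n_k\sqrt\delta\le\frac1{16}. \tag{5.5}$$

None of these choices depends on $\rho_0$.

Divide $[-\ell s_0,\ell s_0]$ into $2n_k$ intervals of length $d=\ell s_0/n_k$. They serve alternately as the intervals $J_i$ and $I_i$ of Section 3. Let $\Phi_i$ be the cutoff of a $\delta$-mirror on $I_i$. For $0<\epsilon\le\omega\rho_0/2$ put

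$$y^2=-2\epsilon\chi\int_{t-2\ell}^t\sum_i\Phi_i,\qquad e_k=\omega\rho_0+\epsilon.$$

From now on $v$ is the velocity of $y_k=y^0+y^1+y^2$. On the cores, over $\operatorname{supp}\varphi_k$, it equals $k-\omega\rho_0-2\epsilon$. This gives an $M$-steep point with $M=\frac\mu2(2\omega\rho_0)^{-1-\mu}$.

As $\rho_0\to0$ we have $d\to0$, while $Md$ is a constant multiple of $\rho_0^{\mu_1-1-\mu}$ and tends to infinity. Fix $\rho_0$ so that (M1) and (M2) hold and $\ell s_0<\tau/2$. Then fix $\epsilon$ so small that (5.2) remains true.

Hypothesis (a) holds by (5.4) and (5.5). We check (c) when $|A|\le\lambda$ and $|V|\le\epsilon$. Only points over $\operatorname{supp}\varphi_k$ matter.

- For $|t|\le\ell s_0$, outside the walls, both $v$ and $v+V$ lie in $[k-e_k,k]$. There $\beta$ is constant, so $F(V,0)=0$.
- For $\ell s_0<|t|<\tau$, inequality (2.2) gives $F(V,0)\le(\omega\rho(t/\ell)/2)^{-1-\mu}V^2$.

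Thus (5.4) implies (c).

Finally, choose the bound $\eta_k$ of Section 3 so small that $2\int\eta_k$ is below the threshold and below $\epsilon/\|\varphi_k\|_\infty$, and that $\eta_k\varphi_k$ has norm at most $2^{-k}$ in $L^2(0,T;H^1_0)$. Let $u_k^*$ be the control (3.2). Lemma 3.2 then applies to every $u_k$ with $|u_k|\le\eta_k$. This completes stage $k$.

**The control problem.** Put

$$y^*=\sum_ky_k,\qquad f=\sum_k\big(\Box y_k+\beta(\partial_ty_k)\big).$$

By (5.2), $f\in L^2(0,T;H^1_0)$. Applying (2.1) to the partial sums gives $y^*=Sf$.

Take $U=H^1_0(\Omega)$, $B=I$, $u^*=\sum u_k^*\varphi_k$ and $f_0=f-u^*$. Define

$$G(y)=\sum_k\varepsilon_k\langle q_k,y\rangle,\qquad K(u)=\sum_k\varepsilon_kK_{\eta_k}(u_k)\quad\text{if }u=\sum_ku_k\varphi_k\text{ with }|u_k|\le\eta_k,$$

and $K=+\infty$ otherwise. This is a problem of type (1.2).

For an admissible $u$, let $\lambda_k=\int|u_k-u_k^*|$. By (2.1), the perturbation of the state has energy norm at most $\sum_{i<k}\lambda_i$ at the start of the $k$-th window. By (3.3) and (5.5), the cost of $u$ exceeds that of $u^*$ by at least

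$$\sum_k\varepsilon_k\Big(\frac{\lambda_k}4-\sum_{i<k}\lambda_i\Big)\ge\Big(\frac14-\frac19\Big)\sum_k\varepsilon_k\lambda_k.$$

So $u^*$ is the unique optimal control.

Suppose that (1.3) holds. Varying only $u_k$ and using Lemma 3.2, we see that $(m_t,\varphi_k)$ is alternately at least $\varepsilon_k/2$ and at most $-\varepsilon_k/2$ on $n_k$ successive intervals. By (5.5), its variation on $]T/4,T/2[$ is at least $k\|\varphi_k\|_{C^1}$. For large $k$ this is incompatible with (2.7). We have obtained:

**THEOREM 5.1.** *Let $N\ge3$ and $\kappa>2$. There are a nondecreasing, locally Lipschitz $\beta:\mathbb R\to\mathbb R$ with*

$$\beta(0)=0,\qquad\beta'\le(1+|\beta|)^\kappa\quad\text{a.e.},$$

*and a problem (1.2) with linear $G$, $f_0\in L^2(0,T;H^1_0)$ and a unique optimal pair, such that (1.3) has no solution in which $h$ is a Radon measure on $Q$.*

**REMARK.** The exponent $2$ of $\beta$ in Theorem 2.2(B) is therefore optimal for $N\ge3$, while no growth condition is needed for $N=1$. We do not decide whether it is optimal for $N=2$.
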